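\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title{Correlated Source and State on the Boundary of the Empirical Coordination Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless source is correlated with the state of a memoryless channel, and the encoder knows both non-causally. The source block must be decoded without loss while the symbols follow a target empirical distribution. Le Treust showed that a target is achievable if an information constraint is positive, and is not achievable if it is negative. We settle the case of equality for all finite alphabets. If some target has a positive constraint, equality is enough. Otherwise, the achievable targets form an explicit, possibly empty, polytope defined by tilings of the source and output alphabets. On this polytope the error probability decays exponentially, even in an example that has no zero-error code of any length. The converse rests on an image-size inequality whose constants do not depend on the block length. For every finite Gel'fand-Pinsker channel, it also gives $\log M\le nC+O(\varepsilon)$, uniformly in $n$, for small error probability $\varepsilon$.
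\end{abstract}

\section{Introduction}\label{sec:intro}

The capacity of a channel whose state is known in advance to the encoder was found by Gel'fand and Pinsker \cite{GP}. Their model has been combined with an independent source \cite{MS}, and with a receiver that wants to learn the state \cite{KSC}. Le Treust \cite{LT14} allowed any correlation between source and state. He required both lossless decoding of the source block and empirical coordination in the sense of \cite{CPC}. His theorem attaches to each target $Q$ a single-letter quantity $\Theta(Q)$. The target is achievable if $\Theta(Q)>0$ and is not achievable if $\Theta(Q)<0$.

The case $\Theta(Q)=0$ is left undecided in \cite{LT14} and in its sequel \cite{LT15}. For a strictly causal decoder judged only on empirical frequencies, equality in the information constraint is sufficient \cite{LT17}. That criterion tolerates errors in a small fraction of the symbols, which lossless decoding does not. The strong coordination regions of \cite{CLLB}, which include a lossless decoder, are defined as closures. To our knowledge, the exact achievable set in the model of \cite{LT14} has not been determined.

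We determine it for all finite alphabets. When $\max_Q\Theta(Q)>0$, this follows quickly from \cite{LT14} and concavity. Our contribution is the critical case $\max_Q\Theta(Q)=0$, where no target has any margin to spare. There the inequality $\Theta(Q)\ge0$ is not sufficient. A target is achievable exactly when it comes from a random tiling of the source alphabet that uses each cell as often as some random tiling of the output alphabet. This is a linear programming condition. We show by example that it can hold when no zero-error code exists at any length.

In the critical case a converse must count sequences up to a factor $1+o(1)$. The usual methods lose a factor that grows with the block length. We prove an image-size inequality for non-causal encoders that has no such loss at small error probability.

Sec.~\ref{sec:model} introduces the model and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:previous} relates them to earlier work, and Sec.~\ref{sec:examples} works out three critical examples. Sec.~\ref{sec:conclusion} concludes. The proofs are in App.~\ref{app:dual}--\ref{app:GP}.

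\section{System Model}\label{sec:model}

The alphabets $\mc U,\mc S,\mc X,\mc Y$ of the source, state, input and output are finite. Logarithms are natural and $s_+=\max(s,0)$. The pairs $A_i=(U_i,S_i)$ are i.i.d. with distribution $P$, and $\mc A$ is the support of $P$. The channel is memoryless, without feedback. For $a=(u,s)$ we write its transition probability $T(y|x,s)$ as $T(y|a,x)$. Outputs that can never occur are deleted. A \emph{strategy} is a map $t:\mc A\to\mc X$.

\begin{definition}
A code of length $n$ consists of an encoder $\mc A^n\to\mc X^n$ and a decoder $g:\mc Y^n\to\mc U^n$. We put $\hat U^n=g(Y^n)$ and let $Q^n$ be the joint empirical distribution of $(A^n,X^n,Y^n,\hat U^n)$.
\end{definition}

By \cite[Th.~III.1]{LT14}, the only possible targets have the form
\[
\bar Q(a,x,y,\hat u)=P(a)Q(x|a)T(y|a,x)\one\{\hat u=u\}.
\]
We therefore call the kernel $Q(x|a)$ the target.

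\begin{definition}
The error probability of a code for target $Q$ and tolerance $\varepsilon$ is
\[
P_{\sf e}=\Pr\big(\|Q^n-\bar Q\|_{\sf v}\ge\varepsilon\big)+\Pr\big(\hat U^n\ne U^n\big),
\]
where $\|\cdot\|_{\sf v}$ is total variation. The target is \emph{achievable} if, for each $\varepsilon>0$ and all large $n$, some code has $P_{\sf e}\le\varepsilon$.
\end{definition}

The information constraint of $Q$ is
\begin{equation}\label{eq:Theta}
\Theta(Q)=\max\big(I(U,W;Y)-I(W;S|U)-H(U)\big).
\end{equation}
The maximum is over finite random variables $W$ such that $W-(A,X)-Y$ is a Markov chain. Let $\Theta^\star=\max_Q\Theta(Q)$.

\begin{theorem}[Le Treust, {\cite[Th.~III.1]{LT14}}]\label{th:LT}
If $\Theta(Q)>0$, then $Q$ is achievable. If $\Theta(Q)<0$, it is not.
\end{theorem}

\section{Achievable Targets on the Boundary}\label{sec:main}

\begin{definition}\label{def:tiling}
A \emph{cell} is a pair $w=(F,B)$ of non-empty sets $F\subseteq\mc A$ and $B\subseteq\mc Y$ such that all elements of $F$ have the same source symbol $u(w)$.
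\begin{itemize}
\item A \emph{source tiling} is a strategy $t$ together with a set $\sigma$ of cells whose sets $F$ partition $\mc A$, such that $T(B|a,t(a))=1$ whenever $(F,B)\in\sigma$ and $a\in F$.
\item A \emph{channel tiling} is a set $\tau$ of cells whose sets $B$ partition $\mc Y$.
\end{itemize}
A target $Q$ is \emph{balanced} if there are a random source tiling $(t,\sigma)$ and a random channel tiling $\tau$ with
\begin{align}
\Pr(t(a)=x)&=Q(x|a)&&\text{for all }a,x,\label{eq:bal1}\\
\Pr(w\in\sigma)&=\Pr(w\in\tau)&&\text{for all cells }w.\label{eq:bal2}
\end{align}
The set of balanced targets is denoted by $\BB$.
\end{definition}

These conditions are linear in the laws of the two tilings. Hence $\BB$ is a rational polytope. It depends on $P$ and $T$ only through their supports.

\begin{theorem}[Exact Achievable Set]\label{th:main}
$1)$ If $\Theta^\star>0$, then $Q$ is achievable if and only if $\Theta(Q)\ge0$.

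$2)$ If $\Theta^\star\le0$, then $Q$ is achievable if and only if $Q\in\BB$. In that case, for each fixed tolerance, there are codes whose error probability $P_{\sf e}$ decays exponentially in $n$.

$3)$ If $\Theta^\star\le0$ and $\BB=\emptyset$, there is $\varepsilon_0>0$ such that every code of every length has $\Pr(\hat U^n\ne U^n)\ge\varepsilon_0$.
\end{theorem}

The proof is in App.~\ref{app:ach} and \ref{app:conv}. It shows that $\BB$ is empty when $\Theta^\star<0$.

The converse uses the next theorem, proved in App.~\ref{app:image}. For positive weights $q$, not necessarily of sum one, we write $D(\mu\|q)=\sum\mu\log(\mu/q)$ and denote the product weights by $q^n$.

\begin{theorem}[Dimension-Free Image Size]\label{th:image}
Let $\mc A,\mc X,\mc O$ be finite sets and let $T_{a,x}$ be a distribution on $\mc O$ for each $(a,x)$. Let $r$ and $q$ be positive weights on $\mc A$ and $\mc O$. Suppose that every distribution $\mu$ on $\mc A\times\mc X$, with output $\mu_O=\sum\mu(a,x)T_{a,x}$, satisfies
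\begin{equation}\label{eq:H}
D(\mu_O\|q)\le D(\mu_A\|r).
\end{equation}
Then there is a constant $K$ such that, for every $n$, every set $\mc D\subseteq\mc O^n$ and every map $\xi:\mc A^n\to\mc X^n$,
\begin{equation}\label{eq:image}
\sum_{b\in\mc A^n}r^n(b)\big(1-K\,T^n_{b,\xi(b)}(\mc D^c)\big)_+\le K\,q^n(\mc D).
\end{equation}
\end{theorem}

\begin{corollary}[Decoder with Side Information]
Suppose that $(U_i,S_i,Z_i)$ are i.i.d. on finite alphabets, the decoder also sees $Z^n$, and the empirical distribution includes $Z^n$. Then Theorem~\ref{th:main} holds with output $(Y,Z)$ and channel $T(y|x,s)P(z|u,s)$.
\end{corollary}

Indeed, this is the model of Sec.~\ref{sec:model} with $(U,S)$ as the state. The three parts of Theorem~\ref{th:main} also give the following.

\begin{corollary}[Lossless Decoding Alone]
There is a sequence of codes with $\Pr(\hat U^n\ne U^n)\to0$ if and only if $\Theta^\star>0$ or $\BB\ne\emptyset$.
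\end{corollary}

\section{Comparison with Previous Work}\label{sec:previous}

Exact matching of a source to a channel without state is studied in \cite{GRV} for single-letter codes and in \cite{VGV} for generalized perfect codes. A single set of cells that is both a source tiling and a channel tiling is a single-letter zero-error code. Condition \eqref{eq:bal2} asks only that the two tilings agree on average. Example~\ref{ex:petersen} shows that this is strictly weaker.

For the Gel'fand-Pinsker channel, strong converses are given in \cite{TN,Oohama} and a second-order achievability bound in \cite{Scarlett}. Image-size bounds go back to \cite{AGK}. Reverse hypercontractivity reduces their remainder in the exponent to order $\sqrt n$ \cite{LHV,Liu}. Those bounds cover every error probability below one. Theorem~\ref{th:image} is informative only at small error probability, but its remainder is bounded and it lets the encoder choose the inputs non-causally.

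\begin{corollary}[Gel'fand-Pinsker Channel]\label{cor:GP}
For each finite Gel'fand-Pinsker channel of capacity $C$, there are $\varepsilon_0>0$ and $K'<\infty$ such that every code of length $n$ with $M$ messages and average error probability $\varepsilon\le\varepsilon_0$ satisfies
\[
\log M\le nC+K'\varepsilon .
\]
\end{corollary}

The proof is in App.~\ref{app:GP}. For channels without state, a bounded remainder at small $\varepsilon$ is classical \cite{PPV}.

The proofs borrow several ideas. Our finite-state encoder is decoded backwards, as in asymmetric numeral systems \cite{Duda}. It uses synchronization as in \cite{AGW} and tail-biting as in \cite{MW}. Lemma~\ref{lem:cert} is a geometric programming dual in the spirit of \cite{CB}, written for the strategies used in \cite{DYW}. We follow \cite{LHV} in replacing sets by functions, and the functional \eqref{eq:J} is built from an optimized certainty equivalent \cite{BT}.

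\section{Examples without Information Margin}\label{sec:examples}

We use a fact established in App.~\ref{app:ach}. Suppose $\Theta^\star=0$, and let $q$ be the output law of a target that maximizes $\Theta$. Then every cell $(F,B)$ of a source tiling $(t,\sigma)$ that has positive probability in Definition~\ref{def:tiling} satisfies
\begin{equation}\label{eq:flat}
\sum_{a\in F}P(a)T(y|a,t(a))=q(y)\one\{y\in B\}.
\end{equation}

\begin{example}[Minimal Distortion]\label{ex:K6}
Let the state be constant and let $U$ be uniform on three symbols. The input is an edge of the complete graph on six vertices, and the output is a uniformly chosen endpoint. Then $\Theta(Q)=H(Y)-\log6$, so $\Theta^\star=0$ and $q$ is uniform. Fix two disjoint triangles. Let the distortion be $0$ on their six edges and $1$ on the other edges. The uniform input on the six edges has $\Theta(Q)=0$ and distortion $0$.

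By \eqref{eq:flat}, the sets $B$ in a balanced pair of tilings are edges. Thus $\tau$ is a perfect matching, and \eqref{eq:bal2} shows that $3\Pr(X=e)$ is the probability that this matching contains $e$. Every perfect matching has an edge between the triangles. The minimal achievable distortion is therefore $1/3$, attained by signalling with a matching that has one such edge. In particular, the formula of \cite[Ex.~III.2]{LT14}, which minimizes over $\{\Theta\ge0\}$, can fail when $\Theta^\star=0$. It is valid when $\Theta^\star>0$.
\end{example}

For the next two examples, take a $d$-regular graph. The state is a uniform vertex, and $U$ is independent and uniform on $d$ symbols. The input selects one of the $d$ edges at $S$, and $Y$ is that edge. For every $W$,
\[
I(U,W;Y)-I(U,W;S)\le H(Y|S)\le\log d .
\]
Both are equalities for the uniform target and $W=Y$. So $\Theta^\star=0$ and $q$ is uniform on the edges. By \eqref{eq:flat}, an edge used by $t(u,\cdot)$ is used at both its endpoints. Hence $t(u,\cdot)$ describes a perfect matching.

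\begin{example}[Triangle]
The triangle has no perfect matching, so $\BB=\emptyset$. The decoding error is bounded away from zero, although $\Theta^\star=0$.
\end{example}

\begin{example}[Petersen Graph]\label{ex:petersen}
This cubic graph has six perfect matchings. Each edge lies in exactly two of them, and any two share an edge. Consider the cells $(\{u\}\times e,\{e\})$, where an edge is a set of two vertices. Let $\sigma$ contain those whose edge is in a uniformly chosen perfect matching. Let $\tau$ contain those whose symbol $u$ equals a uniformly chosen one. Each cell has probability $1/3$ on both sides. The uniform target is thus achievable: exactly $3^n=e^{nC}$ messages can be sent with exponentially small error probability.

Yet no zero-error code exists for any $n\ge1$. Each state sequence allows $3^n$ outputs, so a zero-error decoder would take each value exactly once on them. Fix $s_2,\dots,s_n$, and let $\mc Z$ be the set of the $3^{n-1}$ outputs they allow. For each source word, the edges $e$ such that this word is decoded somewhere on $\{e\}\times\mc Z$ form a perfect matching. Each edge lies in $3^{n-1}$ of these matchings, counted with multiplicity. The multiplicities of the six matchings then satisfy $m_i+m_j=3^{n-1}$ for all $i\ne j$. This gives $2m_1=3^{n-1}$, which is impossible.
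\end{example}

\section{Conclusion}\label{sec:conclusion}

For finite alphabets, we obtained a necessary and sufficient condition for empirical coordination with lossless decoding of a source correlated with the state. The information constraint decides the question unless its maximum is zero. In that case the answer is a polytope of balanced tilings, which may be smaller than the set $\{\Theta\ge0\}$ and may be non-empty without any zero-error code. We have not determined the limiting error probability for non-achievable targets on the boundary.

\appendices

\section{Dual Weights}\label{app:dual}

Put $O=(U,Y)$ and $\mc O=\mc U\times\mc Y$. Let $T_{a,x}$ be the law of $O$ given $(a,x)$. A distribution $q$ on $\mc Y$ defines weights $q(u,y)=q(y)$ on $\mc O$. Let $\Xi$ be the upper concave envelope of $\mu\mapsto H(\mu_A)-H(\mu_O)$ over distributions on $\mc A\times\mc X$. The expression in \eqref{eq:Theta} equals $H(Y)-H(A)+H(A|W)-H(O|W)$, so
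\begin{equation}\label{eq:env}
\Theta(Q)=H(Y)-H(A)+\Xi(P\otimes Q).
\end{equation}
Hence $\Theta$ is concave and upper semicontinuous.

\begin{lemma}\label{lem:dual}
The output law $q$ of a maximizer of $\Theta$ is positive. There are positive weights $r$ on $\mc A$ such that \eqref{eq:H} holds and $D(P\|r)=\Theta^\star$.
\end{lemma}

\begin{IEEEproof}
Let $\mu^\star=P\otimes Q^\star$ be the maximizer. For $\mu$ with $\mu_A=P$, put $\mu_s=(1-s)\mu^\star+s\mu$. By concavity, $\Xi(\mu_s)\ge\Xi(\mu^\star)-O(s)$. If $q$ had a zero, taking $\mu$ of full support would increase $H(Y)$ by order $s\log(1/s)$, contradicting optimality. So $q>0$.

The output entropy under $\mu_s$ is then $-\sum_y\mu_{s,Y}(y)\log q(y)-O(s^2)$. Letting $s\to0$ shows that $\mu^\star$ maximizes the concave function $\Xi(\mu)-\sum_y\mu_Y(y)\log q(y)$ subject to $\mu_A=P$. Let $\phi(p)$ be its maximum subject to $\mu_A=p$. The function $\phi$ is concave and $P$ is interior to the simplex. So some linear function $-\sum_ap(a)\log r(a)$ dominates $\phi$ and equals it at $P$. The domination gives \eqref{eq:H}. The equality gives $D(P\|r)=\phi(P)-H(A)=\Theta^\star$.
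\end{IEEEproof}

\begin{lemma}\label{lem:sets}
Let $F\subseteq\mc A$ be non-empty, and suppose that $\supp T_{a,t(a)}\subseteq E\subseteq\mc O$ for all $a\in F$. Then $r(F)\le q(E)$. Equality implies $\sum_{a\in F}r(a)T_{a,t(a)}=q\one_E$.
\end{lemma}

\begin{IEEEproof}
Take $\mu_A=r\one_F/r(F)$ and $X=t(A)$. Then \eqref{eq:H} reads $D(\mu_O\|q\one_E/q(E))\le\log(q(E)/r(F))$.
\end{IEEEproof}

\section{Achievability of Theorem~\ref{th:main}}\label{app:ach}

Suppose $\Theta^\star>0$ and $\Theta(Q)\ge0$. By concavity and Theorem~\ref{th:LT}, $(1-s)Q+sQ^\star$ is achievable for $0<s\le1$. The achievable set is closed, by the triangle inequality. So $Q$ is achievable. With Theorem~\ref{th:LT}, this proves part 1.

Now suppose $\Theta^\star\le0$ and $Q\in\BB$. Let $\lambda(w)$ be the common value in \eqref{eq:bal2}. Lemma~\ref{lem:sets} gives
\[
r(\mc A)=\sum_{w=(F,B)}\lambda(w)r(F)\le\sum_{w=(F,B)}\lambda(w)q(B)=1 .
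\]
Together with $D(P\|r)=\Theta^\star\le0$, this forces $r=P$ and $\Theta^\star=0$. It also forces equality in Lemma~\ref{lem:sets} for each cell with $\lambda(w)>0$. This proves \eqref{eq:flat}.

\emph{Finite-state machine.} Rational pairs of laws are dense among the solutions of \eqref{eq:bal2}. After halving the tolerance, we may assume that the tilings are drawn uniformly from lists $(t_j,\sigma_j)$ and $\tau_k$, with $j,k\in\{1,\dots,N\}$. For each cell $w$, \eqref{eq:bal2} lets us choose a bijection
\[
\beta_w:\{j:w\in\sigma_j\}\to\{k:w\in\tau_k\}.
\]
Put $\varphi_a(j)=\beta_w(j)$, where $w=(F,B)\in\sigma_j$ has $a\in F$. Put $\psi_y(k)=\beta_w^{-1}(k)$ and $\hat u(k,y)=u(w)$, where $w=(F,B)\in\tau_k$ has $y\in B$. If $a=(u,s)$, $k=\varphi_a(j)$ and $T(y|a,t_j(a))>0$, these two cells coincide. Therefore
\begin{equation}\label{eq:inverse}
\psi_y(k)=j,\qquad\hat u(k,y)=u .
\end{equation}
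Suppose $j$ is uniform and independent of $A$, and $X=t_j(A)$. Since $(k,y)$ determines $j$ and the cell, \eqref{eq:flat} gives
\begin{equation}\label{eq:uniform}
\Pr(\varphi_A(j)=k,\ Y=y)=q(y)/N .
\end{equation}

\emph{Two special cases.} If every $\varphi_a$ is bijective, fix $k$ and send $t_j(a)$ with $j=\varphi_a^{-1}(k)$. If every $\psi_y$ is bijective, fix $j$ and send $t_j(a)$; the decoder computes $k=\psi_y^{-1}(j)$. In both cases \eqref{eq:inverse} gives $u$ without error. Cycling through the $N$ values of the fixed index produces the target $Q$, and Hoeffding's inequality finishes the proof. From now on, some $\varphi_a$ and some $\psi_y$ are not injective.

\begin{itemize}
\item \emph{Random code.} Draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $\{1,\dots,N\}$. From an initial index $j_1$, define
\[
X_i=t_{j_i}(A_i),\quad k_i=\varphi_{A_i}(j_i),\quad j_{i+1}=\pi_i(k_i).
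\]
\item \emph{Encoder.} It computes the map $\Phi:j_1\mapsto j_{n+1}$ from $A^n$. It starts from the value of $\Phi$ if $\Phi$ is constant, and from $1$ otherwise.
\item \emph{Decoder.} It computes $\Psi=\psi_{Y_1}\pi_1^{-1}\cdots\psi_{Y_n}\pi_n^{-1}$. If $\Psi$ is constant, it takes that value as $j_{n+1}$ and runs \eqref{eq:inverse} backwards. Otherwise it returns a fixed word.
\end{itemize}

By \eqref{eq:inverse}, $\Psi(j_{n+1})=j_1$. If $\Phi$ is constant, then $j_{n+1}=j_1$. So decoding is correct when both maps are constant.

Each $\pi_i$ sends two distinct indices to a uniform pair of distinct indices. The next map $\varphi_{A_{i+1}}$ then merges them with conditional probability at least some $c>0$. Hence $\Phi$ is non-constant with probability at most $N^2(1-c)^{n-1}$. The same argument applies to $\Psi$ if $Y^n$ has law $q^n$ independently of the permutations. By \eqref{eq:uniform} and induction, this is the case when $j_1$ is uniform and independent. Any event has probability under the actual encoder at most $N$ times its probability under this uniform start. The decoding error is therefore exponentially small.

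Under the uniform start, the $j_i$ are i.i.d. uniform and independent of $A^n$. The triples $(A_i,X_i,Y_i)$ are then i.i.d. with the target law. Hoeffding's inequality and the same factor $N$ bound the coordination error. Some choice of permutations does at least as well as the average.

\section{Converse of Theorem~\ref{th:main}}\label{app:conv}

\begin{proposition}\label{prop:conv}
Suppose $\Theta^\star\le0$. Consider a sequence of codes, of any lengths, with $\Pr(\hat U^n\ne U^n)\to0$ and $\frac1n\sum_i\Pr(X_i=x|A_i=a)\to Q(x|a)$. Then $Q\in\BB$.
\end{proposition}

Every achievable target has such a sequence, so the converse in part 2 follows. Part 3 follows by taking a subsequence along which the average kernels converge.

Repeating each code a slowly growing number of times, we may assume $n\to\infty$. Let $q,r$ be as in Lemma~\ref{lem:dual}, and put $\mc D=\{(u^n,y^n):g(y^n)=u^n\}\subseteq\mc O^n$. Then $q^n(\mc D)=1$ and $\Pr(O^n\notin\mc D)\to0$.

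\emph{Step 1: $r=P$.} Let $\Sigma_n=\sum_i\log(r(A_i)/P(A_i))$. By \eqref{eq:image},
\[
\E\big[e^{\Sigma_n}\big(1-K\Pr(O^n\notin\mc D|A^n)\big)_+\big]\le K .
\]
The summands of $\Sigma_n$ have mean $-\Theta^\star\ge0$. If $r\ne P$, the law of large numbers or the central limit theorem gives $\liminf\Pr(\Sigma_n\ge s)\ge1/2$ for every $s$. The second factor in the expectation tends to one in probability. So the expectation would be unbounded, and we conclude that $r=P$.

\emph{Step 2: removing the constant.} Below, $P$ and $q$ also denote product weights.

\begin{lemma}\label{lem:rigid}
Let $F_j\subseteq\mc A^{n_j}$, $\mc D_j\subseteq\mc O^{n_j}$, and $\nu_j=\sum_{b\in F_j}P(b)T^{n_j}_{b,\xi_j(b)}$ for some inputs $\xi_j(b)$. Suppose that $P(F_j)\to p$, $q(\mc D_j)\to p'<\infty$ and $\nu_j(\mc D_j^c)\to0$. Then $p\le p'$. If $p=p'$, then $\max_{E\subseteq\mc D_j}|\nu_j(E)-q(E)|\to0$.
\end{lemma}

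\begin{IEEEproof}
We may assume $p>0$. Let $\hat\nu_j=\nu_j/P(F_j)$. Applied to $l$ blocks and a set $\mc D'\subseteq\mc D_j^l$, inequality \eqref{eq:image} gives
\[
P(F_j)^l\big(1-K\hat\nu_j^{\otimes l}(\mc D'^c)\big)\le Kq(\mc D').
\]
Taking $\mc D'=\mc D_j^l$ and $j\to\infty$ gives $p^l\le Kp'^l$ for all $l$. Hence $p\le p'$.

Suppose $p=p'$ and the second claim fails. Along a subsequence, after complementing in $\mc D_j$ if needed, there are $E_j\subseteq\mc D_j$ and $\beta>0$ with $\hat\nu_j(E_j)\ge q(E_j)/q(\mc D_j)+2\beta$. Let $\mc D'$ consist of the tuples in $\mc D_j^l$ whose fraction of entries in $E_j$ is at least $q(E_j)/q(\mc D_j)+\beta$. Hoeffding's inequality on both sides gives, in the limit,
\[
p^l(1-Ke^{-2l\beta^2})\le Kp^le^{-2l\beta^2}.
\]
This is false for large $l$.
\end{IEEEproof}

\emph{Step 3: one coordinate.} Choose any coordinate in each code. We show that every limit point of the input kernels at the chosen coordinates lies in $\BB$. The largest distance from a coordinate's kernel to $\BB$ then tends to zero, and convexity gives $Q\in\BB$. By reordering, take the chosen coordinate to be the first.

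For $b\in\mc A^{n-1}$, let $t_b(a)$ be the first input when $A^n=(a,b)$. For $z\in\mc O^{n-1}$, let $\mc D_z=\{o:(o,z)\in\mc D\}$. Pass to a subsequence on which the following limits exist:
\begin{align*}
\Lambda(t,E|a)&=\lim\Pr\big(t_{A_2^n}=t,\ \mc D_{O_2^n}=E\,\big|\,A_1=a\big),\\
N(E)&=\lim q\{z:\mc D_z=E\}\qquad(E\ne\emptyset).
\end{align*}
Since $q^n(\mc D)=1$, we have $\sum_EN(E)q(E)=1$. The distribution $\Pi(t)=\sum_E\Lambda(t,E|a)$ does not depend on $a$, and the limiting input kernel is $\Pi\{t:t(a)=x\}$. Given $A^n$, the output $O_1$ is independent of $O_2^n$. Since the error vanishes,
\begin{equation}\label{eq:supp}
\Lambda(t,E|a)>0\ \Longrightarrow\ \supp T_{a,t(a)}\subseteq E .
\end{equation}

\emph{Step 4: the channel tiling.} Let $F(E)$ be the set of $a$ for which some row $T_{a,x}$ is supported in $E$. Fix $a$. Apply Lemma~\ref{lem:rigid} to all $b\in\mc A^{n-1}$, with the last $n-1$ inputs used for $(a,b)$, and to the set $\{z:a\in F(\mc D_z)\}$. By \eqref{eq:supp} its hypothesis holds, and it gives $1\le\sum_{E:\,a\in F(E)}N(E)$. Averaging over $a$ and using Lemma~\ref{lem:sets},
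\[
1\le\sum_EN(E)P(F(E))\le\sum_EN(E)q(E)=1 .
\]
So $P(F(E))=q(E)$ whenever $N(E)>0$. For such $E$, every choice of rows supported in $E$ satisfies
\begin{equation}\label{eq:tightE}
\sum_{a\in F(E)}P(a)T_{a,x(a)}=q\one_E .
\end{equation}
Changing one choice shows that each $a\in F(E)$ has a unique such row, although several inputs may share it. Join two elements of $F(E)$ if the supports of their rows meet. For each connected component $F$, the union of the supports has the form $\{u\}\times B$. We call the pairs $(F,B)$ the \emph{cells of $E$}. Their sets $\{u\}\times B$ partition $E$.

For fixed $y_2^n$, consider the family of non-empty sets $\mc D_{(u_2^n,y_2^n)}$ as $u_2^n$ varies. Since $g$ is a function, each $y\in\mc Y$ occurs in exactly one pair of exactly one member. Draw $y_2^n$ from $q^{n-1}$ and pass to a subsequence on which the law of this family converges. In the limit, $E$ is a member with probability $N(E)$. The cells of all members form a random channel tiling $\tau$, with
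\begin{equation}\label{eq:tau}
\Pr(w\in\tau)=\sum_{E:\ w\text{ is a cell of }E}N(E).
\end{equation}

\emph{Step 5: the source tiling.} Let $E_t=\bigcup_a\supp T_{a,t(a)}$. Fix $o\in\mc O$. For each $t$ with $o\in E_t$, choose any $a_t$ with $T_{a_t,t(a_t)}(o)>0$. Apply Lemma~\ref{lem:rigid} to $\{b:o\in E_{t_b}\}$, with the last $n-1$ inputs used for $(a_{t_b},b)$, and to the set $\{z:o\in\mc D_z\}$. It gives
\begin{equation}\label{eq:o}
\Pi\{t:o\in E_t\}\le\sum_{E\ni o}N(E).
\end{equation}
Multiplying by $q(o)$ and summing gives $\sum_t\Pi(t)q(E_t)\le1$. But $q(E_t)\ge1$ by Lemma~\ref{lem:sets}. Hence \eqref{eq:o} is an equality for every $o$, and
\begin{equation}\label{eq:tightt}
\sum_aP(a)T_{a,t(a)}=q\one_{E_t}\qquad\text{if }\Pi(t)>0 .
\end{equation}
The second claim of Lemma~\ref{lem:rigid} now applies. For every $E\ni o$ and every choice of the $a_t$,
\begin{equation}\label{eq:flow}
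\sum_{t:\,o\in E_t}\Lambda(t,E|a_t)=N(E).
\end{equation}
Define the \emph{cells of $t$} from the connected components of the supports of the rows $T_{a,t(a)}$, as in Step 4. With $t\sim\Pi$, they form a random source tiling $(t,\sigma)$.

\emph{Step 6: balance.} Suppose the supports of $T_{a,t(a)}$ and $T_{a',t(a')}$ share a point $o$. Changing only $a_t$ in \eqref{eq:flow} gives $\Lambda(t,E|a)=\Lambda(t,E|a')$ for $E\ni o$. For other $E$, both vanish by \eqref{eq:supp}. So $\Lambda(t,E|a)$ is constant over $a\in F$ for each cell $w=(F,B)$ of $t$.

If this constant is positive, then $w$ is a cell of $E$. Indeed, $N(E)>0$ by \eqref{eq:flow}. By \eqref{eq:supp}, the rows $T_{a,t(a)}$ for $a\in F$ are the unique rows of Step 4, and they are connected. By \eqref{eq:tightt}, they already put mass $q(o)$ on each $o\in\{u(w)\}\times B$. By \eqref{eq:tightE}, no other element of $F(E)$ reaches this set.

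Now fix a cell $w=(F,B)$ and a point $o\in\{u(w)\}\times B$. Sum \eqref{eq:flow} over the sets $E$ that have $w$ as a cell. The right side becomes \eqref{eq:tau}. Whenever $\Lambda(t,E|a_t)>0$, the cell of $t$ covering $o$ is also the cell of $E$ covering $o$. The left side therefore becomes $\Pi\{t:w\text{ is a cell of }t\}$. This is \eqref{eq:bal2}, and Proposition~\ref{prop:conv} is proved.

\section{Proof of Theorem~\ref{th:image}}\label{app:image}

The notation of this appendix is local. The letters $c,C$ denote positive constants that depend only on $(T,r,q)$ and may change between occurrences. Let $p_0$ be the smallest positive value of $T_{a,x}(o)$. We write $qf=\sum_oq(o)f(o)$, and similarly for other measures. Put
\[
G_{a,x}f=\exp(T_{a,x}\log f),\quad
\Psi_t(f)=\sum_ar(a)G_{a,t(a)}f .
\]
We prove a functional form of \eqref{eq:image} by induction on $n$. The induction hypothesis is used twice. The first use leaves one error term, and the second shows that this term is too small to matter.

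\subsection{One Letter}

\begin{lemma}\label{lem:cert}
For each strategy $t$ there are numbers $V_t(a|o)\ge0$ with $\sum_aV_t(a|o)\le1$ such that
\[
\rho_{t,a}(o)=\frac{q(o)V_t(a|o)}{r(a)T_{a,t(a)}(o)}
\]
is positive on $\supp T_{a,t(a)}$ and $T_{a,t(a)}\log\rho_{t,a}=0$.
\end{lemma}

\begin{IEEEproof}
For a kernel $V(a|o)$, let $e_a(V)\in[-\infty,\infty)$ be the resulting value of $T_{a,t(a)}\log\rho_{t,a}$. The real vectors dominated by some $e(V)$ form a non-empty, closed, convex and downward closed set. If it misses $0$, there are a distribution $p$ and $\beta>0$ with $p\cdot e\le-\beta$ on this set.

Let $V^0$ be the posterior of $A$ given $O$ when $A\sim p$ and $X=t(A)$. For $V=(1-s)V^0+s/|\mc A|$, the vector $e(V)$ is finite, and \eqref{eq:H} gives $p\cdot e(V)\ge\log(1-s)$. This is a contradiction for small $s$. So some $V$ has $e(V)\ge0$. Take $V_t(a|o)=V(a|o)\exp(-e_a(V))$.
\end{IEEEproof}

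For every $f\ge0$, this lemma and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:amgm}
\begin{gathered}
qf\ge\sum_ar(a)T_{a,t(a)}(\rho_{t,a}f),\\
T_{a,t(a)}(\rho_{t,a}f)\ge G_{a,t(a)}f .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:split}
There are constants $c_0\in(0,1)$ and $C_0$ with the following property. For each $f>0$ on $\mc O$, there are a strategy $t$ and positive numbers $f^a$ with $\sum_af^a=qf$. For each $(a,x)$, with $\gamma=\log\big(f^a/(r(a)G_{a,x}f)\big)$:

(a) $\gamma\ge0$ and $\log(f^a/r(a))\ge\max\log f-C_0$;

(b) if $\gamma<c_0$, then $T_{a,x}=T_{a,t(a)}$ and $(\osc\log(\rho_{t,a}f))^2\le C_0\gamma$.

\noindent Here $\max$ and $\osc=\max-\min$ are taken over $\supp T_{a,x}$.
\end{lemma}

\begin{IEEEproof}
Let $t(a)$ maximize $G_{a,x}f$. Put $s_a=r(a)G_{a,t(a)}f$, $\Delta=qf-\Psi_t(f)\ge0$ and $f^a=s_a+\Delta/|\mc A|$. Then $\gamma\ge0$. Let $t'$ be $t$ with its value at $a$ replaced by $x$. By \eqref{eq:amgm},
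\begin{equation}\label{eq:onea}
r(a)T_{a,x}(\rho_{t',a}f)\le s_a+\Delta\le|\mc A|f^a ,
\end{equation}
which proves (a).

For (b), scale $f$ so that $r(a)G_{a,x}f=1$. Then $1\le s_a\le1+2\gamma$, and both $qf-\Psi_t(f)$ and $qf-\Psi_{t'}(f)$ are at most $C\gamma$. If the two rows differ, choose $o$ with $T_{a,x}(o)\ge T_{a,t(a)}(o)+c$. By (a), $f(o)\le C$. For $t''\in\{t,t'\}$, let
\[
m_{t''}=\sum_{a'}r(a')\big(G_{a',t''(a')}f\big)T_{a',t''(a')}(o).
\]
Multiply $f(o)$ by $e^s$ and apply \eqref{eq:amgm} to the new function. Since $e^{sp}\ge1+sp$,
\[
s\,m_{t''}\le Cc_0+q(o)f(o)(e^s-1).
\]
Take $s=\sqrt{c_0}$ for $t'$ and $s=-\sqrt{c_0}$ for $t$, and add. This gives $m_{t'}-m_t\le C\sqrt{c_0}$. But $m_{t'}-m_t=T_{a,x}(o)-s_aT_{a,t(a)}(o)\ge c-2c_0$. For small $c_0$ this is impossible, so the rows agree.

Finally, $\zeta=\log(r(a)\rho_{t,a}f/s_a)$ has mean zero under this row. By \eqref{eq:onea} with $x=t(a)$, the mean of $e^\zeta-1-\zeta$ is at most $C\gamma$. Hence $\zeta$ is bounded and $\zeta^2\le C\gamma$ on the support.
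\end{IEEEproof}

We decrease $c_0$ so that $\osc\log\rho_{t,a}\ge2\sqrt{C_0c_0}$ for each of the finitely many functions $\rho_{t,a}\not\equiv1$.

\subsection{The Functional Inequality}

Let $\chi(s)=2\log(2/(1+e^{-s}))$. This function is concave, with $\chi(0)=0$, $\chi'(0)=1$ and $\chi'(1)>1/2$. It satisfies $\chi<2$, $0<\chi'<2$ and $|\chi''|\le\chi'$. Also $\chi''\le-1/5$ on $[-2,2]$.

We fix small $\kappa,\eta\in(0,1)$, a large $R$, and finally $K$ large in terms of these. The constants $c,C$ do not depend on the four parameters. For $b\in\mc A^n$ and $\xi\in\mc X^n$, let $\E$ be expectation under $T^n_{b,\xi}$. For $L:\mc O^n\to\mathbb R$, $k:\mc O^n\to[0,1]$, $m\in\mathbb R$ and $\sigma\ge R$, define
\begin{align}
h(s)&=\sigma\chi((s-m)/\sigma),\notag\\
w(k)&=1-K(1-\E\sqrt k),\notag\\
J(L;k,m,\sigma)&=m+\E[k\,h(L)]-\kappa\sigma(2-w(k)).\label{eq:J}
\end{align}
Over an interval of length $l$, the derivative $h'$ changes by a factor of at most $e^{l/\sigma}$. For $f>0$, let
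\[
\mc F_b(f)=r^n(b)\sup_{\xi,k,m,\sigma}w(k)_+\,e^{J(\log f;k,m,\sigma)} .
\]
This is non-decreasing and homogeneous of degree one in $f$. We claim that, for all $n\ge0$,
\begin{equation}\label{eq:func}
\sum_{b\in\mc A^n}\mc F_b(f)\le q^nf .
\end{equation}

To deduce the theorem, let $f=1$ on $\mc D$ and let $f\downarrow0$ elsewhere. Take $k=\one_{\mc D}$, $m=0$ and $\sigma=R$. Then $w=1-KT^n_{b,\xi}(\mc D^c)$, and $J\ge-2\kappa R$ if $w>0$. So \eqref{eq:image} holds with the constant $\max(K,e^{2\kappa R})$.

For $n=0$, both $L$ and $k$ are numbers, and $w>0$ implies $k\ge1-2/K$. With $s=(L-m)/\sigma$, we have $J-L\le\sigma(k\chi(s)-s-\kappa)$. For $s\ge0$, $k\chi(s)\le s$. For $s<0$ and large $K$,
\[
k\chi(s)-s\le-\tfrac1{10}\min(s^2,|s|)+4|s|/K\le\kappa .
\]
So $J\le L$, and \eqref{eq:func} holds for $n=0$.

\subsection{Estimates for the Induction Step}

Assume \eqref{eq:func} for $n-1$. Write words as $(a,b)\in\mc A\times\mc A^{n-1}$ and $(o,z)\in\mc O\times\mc O^{n-1}$. Normalize $q^nf=1$ and put $L=\log f$. For each $(a,b)$, choose any input $(x,\xi)$ and any $k,m,\sigma$ with $w=w(k)>0$. Put
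\[
J=J(L;k,m,\sigma),\quad v=r(a)r^{n-1}(b)e^J,\quad\nu=wv .
\]
We suppose that $\sum_{a,b}\nu>1$ and derive a contradiction.

Lemma~\ref{lem:split}, applied to each $f(\cdot,z)$, gives strategies $t_z$ and functions $f^a(z)$. They do not depend on $b$.

Fix $(a,b)$ for the rest of this subsection. Write $T=T_{a,x}$ for the average over $o$, and restrict $o$ to $\supp T$. From now on, $\E$ averages over $z$ under $T^{n-1}_{b,\xi}$. Put $\bar k(z)=Tk(\cdot,z)$.

The function $j(s)=\chi(s)-s\chi'(s)$ is non-negative, and at least $1/10$ for $|s|\ge1$. We have
\[
\partial J/\partial\sigma=\E T\big[k\,j((L-m)/\sigma)\big]-\kappa(2-w),
\]
which is negative for large $\sigma$. If it is positive, increase $\sigma$ until it first vanishes. This only increases $\nu$. So we may assume that $\E T[kj]\le2\kappa$. Call $z$ \emph{central} if $|L(o,z)-m|<\sigma$ for some $o$. Then
\begin{equation}\label{eq:central}
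\E[\bar k\,\one\{z\text{ not central}\}]\le20\kappa .
\end{equation}

Define the following functions of $z$:
\begin{gather*}
L^a=\log(f^a/r(a)),\quad\gamma=L^a-TL,\quad\rho_z=\rho_{t_z,a},\\
\omega=\osc_oL,\quad\Omega=\osc_oh(L),\quad h_*=\max_oh'(L),\\
\Gamma=\big[h(L^a)-h(TL)\big]+\big[h(TL)-Th(L)\big].
\end{gather*}
Both brackets are non-negative. Call $z$ \emph{irregular} if $\gamma\ge c_0$, and \emph{regular} otherwise. A regular $z$ is \emph{flat} if $\rho_z\equiv1$, and \emph{tilted} otherwise. By Lemma~\ref{lem:split}, $\omega^2\le C_0\gamma$ for flat $z$, and $c\le\omega\le C$ for tilted $z$. For large $R$ we have
\begin{align}
\Omega+h_*&\le C\Gamma&&(z\text{ irregular}),\label{eq:P1}\\
\Omega^2&\le C\Gamma&&(z\text{ flat}),\label{eq:P2}\\
\Omega&\le Ch_*&&(z\text{ tilted}),\label{eq:P3}\\
\Gamma&\ge c/\sigma&&(z\text{ tilted and central}).\label{eq:P4}
\end{align}

To prove these, take $C_1\ge\max(1,2eC_0/p_0)$ that bounds $\omega$ on regular points, and take $R\ge C_0+C_1+1$. Suppose first that $\omega\le C_1$. The first bracket is then at least $\min(\gamma,1)h_*/e$, and $\Omega\le\omega h_*$. This gives \eqref{eq:P1}--\eqref{eq:P3} in this case. For central $z$, all values of $L$ lie within $2\sigma$ of $m$. The second bracket is then at least $\mathrm{Var}_T(L)/(10\sigma)$, which gives \eqref{eq:P4}.

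Suppose next that $\omega>C_1$, so $z$ is irregular. Let $L^+=\max_oL$. Lemma~\ref{lem:split}(a) gives $h(L^a)\ge h(L^+)-eC_0h'(L^+)$. Also $Th(L)\le h(L^+)-p_0\Omega$ and $\Omega\ge C_1h'(L^+)$. Hence $\Gamma\ge p_0\Omega/2$. Since $\omega\ge1$, we have $\Omega\ge h_*/e$, and \eqref{eq:P1} follows.

We next measure how much $k$ depends on $o$. Put
\[
\delta=\sqrt{\bar k}-T\sqrt k,\qquad\theta=\max_o|k/\bar k-1|,
\]
with $\theta=0$ if $\bar k=0$. We have $2\sqrt{\bar k}\,\delta=T(\sqrt k-\sqrt{\bar k})^2$ and $k\le\bar k/p_0$. These imply
\begin{equation}\label{eq:theta}
\theta^2\bar k\le\theta^2\sqrt{\bar k}\le C\delta .
\end{equation}
By \eqref{eq:P1}, there is a constant $\theta_0>0$ with $\theta_0\Omega\le\Gamma/2$ on irregular points. Call $z$ \emph{cut} if $\theta>\theta_0$. On cut points, $\bar k\le\sqrt{\bar k}\le C\delta$. Define
\begin{gather*}
k'=\bar k\,\one\{z\text{ not cut}\},\quad\bar\delta=\E\delta,\quad g=\E[k'\Gamma],\\
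\mc G=g+\kappa K\sigma\bar\delta,\\
N=\E[k'h_*\one\{z\text{ tilted}\}],\quad N_0=N\one\{N\le80\kappa\}.
\end{gather*}
By \eqref{eq:central} and \eqref{eq:P4}, $N\le40\kappa+C\sigma g$. Therefore $N\le N_0+C\sigma g$.

On points that are not cut,
\begin{equation}\label{eq:cov0}
|T[k\,h(L)]-\bar k\,Th(L)|\le k'\theta\Omega .
\end{equation}
There, $\theta\Omega$ is at most $\Gamma/2$ if $z$ is irregular, at most $\Gamma/2+C\theta^2$ if $z$ is flat, and at most $C\theta h_*$ if $z$ is tilted. By \eqref{eq:theta} and the Cauchy-Schwarz inequality,
\begin{align}
\E[k'\theta\Omega]&\le g/2+C\bar\delta+C\sqrt{\bar\delta N}\notag\\
&\le\tfrac34g+\tfrac12\kappa K\sigma\bar\delta+\frac{CN_0}{\kappa K}.\label{eq:cov}
\end{align}
The second line holds when $\kappa K$ is large. It uses $C\sqrt{\bar\delta\sigma g}\le g/4+C^2\sigma\bar\delta$ and $C\sqrt{\bar\delta N_0}\le\kappa K\bar\delta/4+C^2N_0/(\kappa K)$.

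\subsection{First Use of the Induction Hypothesis}

We test $f^a/r(a)$ with $(\xi,\bar k,m,\sigma)$. Here $w(\bar k)=w+K\bar\delta$, so
\begin{multline*}
J(L^a;\bar k,m,\sigma)-J\\
=\E\big[\bar k\,h(L^a)-T[k\,h(L)]\big]+\kappa K\sigma\bar\delta .
\end{multline*}
On cut points the integrand is at least $-2C_0\bar k\ge-C\delta$, by Lemma~\ref{lem:split}(a). Elsewhere it is at least $k'\Gamma-k'\theta\Omega$. By \eqref{eq:cov}, the difference is at least $\mc G/4-CN_0/(\kappa K)$. Using $e^s\ge1+s$ and $N_0\le80\kappa$, for large $K$ we obtain
\[
\mc F_b(f^a)\ge\nu+\tfrac14(\nu\mc G+Kv\bar\delta)-\frac{C\nu N_0}{\kappa K}.
\]
The induction hypothesis gives $\sum_{a,b}\mc F_b(f^a)\le\sum_aq^{n-1}f^a=1$. Put $\mathsf N=\sum_{a,b}\nu N_0$. Since $\sum\nu>1$,
\begin{equation}\label{eq:first}
\sum_{a,b}(\nu\mc G+Kv\bar\delta)<\frac{C\mathsf N}{\kappa K}.
\end{equation}
In particular, $\mathsf N>0$.

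\subsection{Second Use of the Induction Hypothesis}

Put $\beta_o=\mc F_b(f(o,\cdot))$, which does not depend on $a$. For each $(a,b)$ and $o\in\supp T$, put
\[
\alpha^0_o=r^{n-1}(b)\,w(k')_+\,e^{J(L(o,\cdot);k',m,\sigma)}\le\beta_o .
\]
On cut points, $\sqrt{\bar k}\le C\delta$ and $T[k\,h(L)]\le C\sigma\delta$. Hence $w(k')\ge w-CK\bar\delta$. With \eqref{eq:cov0} and \eqref{eq:cov}, we also get
\[
\sum_oT(o)J(L(o,\cdot);k',m,\sigma)\ge J-C\mc G-\frac{CN_0}{\kappa K}.
\]
Thus $\nu^0=r(a)\prod_o(\alpha^0_o)^{T(o)}$ satisfies
\[
\nu^0\ge\nu-C\big(Kv\bar\delta+\nu\mc G+\nu N_0/(\kappa K)\big).
\]

Call $(a,b)$ \emph{good} if $\mc G\le\kappa$. Put $\nu'=\min(\nu,\nu^0)$ for good pairs, and $\nu'=0$ for the others, which have $\nu\le\nu\mc G/\kappa$. Multiply the $\alpha^0_o$ by a common factor in $[0,1]$, equal to zero if $\nu'=0$, to obtain $\alpha_o$ with $r(a)\prod_o\alpha_o^{T(o)}=\nu'$. By \eqref{eq:first},
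\begin{equation}\label{eq:d}
d:=\sum_{a,b}(\nu-\nu')\le\frac{C\mathsf N}{\kappa^2K},\qquad\sum_{a,b}\nu'>1-d .
\end{equation}

For fixed $b$, the chosen first inputs form a strategy $a\mapsto x$. Apply the induction hypothesis to each $f(o,\cdot)$, and then \eqref{eq:amgm} to this strategy. This gives
\[
1\ge\sum_{b,o}q(o)\beta_o\ge\sum_{a,b}\Big(\nu'+c\!\!\sum_{o\in\supp T}\!\!q(o)(\beta_o-\alpha_o)\Big).
\]
Consequently,
\begin{equation}\label{eq:near}
\begin{gathered}
\sum_{b,o}q(o)\beta_o\ge1-d,\\
\sum_{a,b}\sum_{o\in\supp T}q(o)(\beta_o-\alpha_o)\le Cd .
\end{gathered}
\end{equation}

We now perturb these functions. For all $a$ and $o$, let
\[
f_{a,o}(z)=f(o,z)\big(1+\eta V_{t_z}(a|o)\big).
\]
Since $\sum_aV_{t_z}(a|o)\le1$, the induction hypothesis gives
\begin{equation}\label{eq:upper}
\sum_{a,b,o}q(o)\mc F_b(f_{a,o})\le|\mc A|+\eta .
\end{equation}
It remains to bound the left side from below.

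Fix a good pair. Then $g\le\kappa$, $\bar\delta\le1/K$ and $\E k'\ge1-C/K$. On central points, $h_*\ge1/2$. By \eqref{eq:central} and \eqref{eq:P1}, for small $\kappa$ and large $K$,
\[
m_0:=\E[k'h_*\one\{z\text{ regular}\}]\ge\tfrac12(\E k'-20\kappa)-Cg\ge\tfrac14 .
\]
Let $\mu$ be the law of $z$ reweighted by $k'h_*\one\{z\text{ regular}\}/m_0$, and put
\[
M=1-\max_\rho\mu\{z:\rho_z=\rho\}.
\]
If $N\le80\kappa$, the tilted points have $\mu$-probability $N/m_0\le320\kappa\le1/2$. In that case $M=N/m_0$. Since $m_0\le2$, every good pair satisfies
\begin{equation}\label{eq:NM}
N_0\le2M .
\end{equation}

Fix $o\in\supp T$. Write $V(z)=V_{t_z}(a|o)$ and $\ell=\log(1+\eta V)$, with $\mu$-means $\bar V_o$ and $\bar\ell$. On regular points, $V=r(a)T(o)\rho_z(o)/q(o)\ge c$. So $V\in[0,1]$ is constant on a set of $\mu$-probability $1-M$. It follows that
\[
\mu|\ell-\bar\ell|\le2\eta M,\qquad\bar\ell\ge\log(1+\eta\bar V_o)-\eta^2M .
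\]
Test $f_{a,o}$ with $(\xi,k',m+\bar\ell,\sigma)$. Compared with the exponent in $\alpha^0_o$, the value of $J$ increases by
\[
\bar\ell+\E\big[k'\big(h(L(o,\cdot)+\ell-\bar\ell)-h(L(o,\cdot))\big)\big].
\]
On regular points, the difference of the two values of $h$ is $(\ell-\bar\ell)h_*(1+O(1/R))$. Its main term averages to zero by the definition of $\mu$. These points therefore contribute at least $-C\eta M/R$. Irregular points contribute at least $-C\eta g$, by \eqref{eq:P1}. With $\epsilon=(\eta+1/R)M+g$ and $\bar V_o\ge c$, we obtain
\begin{equation}\label{eq:pert}
\mc F_b(f_{a,o})\ge\alpha_o\big(1+\eta\bar V_o(1-C\epsilon)\big).
\end{equation}

Let $\bar\rho$ be the $\mu$-mean of $\rho_z$. For regular $z$, the $\rho_z$ lie in a finite set of positive functions with $T\log\rho_z=0$. Two independent samples from $\mu$ give different functions with probability at least $M$. Strict concavity of the logarithm therefore gives $T\log\bar\rho\ge cM$. Hence
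\[
\sum_oq(o)\alpha_o\bar V_o=r(a)T(\alpha\bar\rho)\ge\nu'e^{T\log\bar\rho}\ge\nu'(1+cM).
\]
For small $\kappa$, $\eta$ and $1/R$, we have $C\epsilon\le1$, and the part of $C\epsilon$ proportional to $M$ is absorbed by $cM$. So \eqref{eq:pert} yields
\[
\sum_{o\in\supp T}q(o)\big(\mc F_b(f_{a,o})-\alpha_o\big)\ge\eta\nu'(1+cM-Cg).
\]
This also holds for the other pairs, with $M=0$, since there $\alpha_o=\nu'=0$. For $o\notin\supp T$, we use $\mc F_b(f_{a,o})\ge\beta_o$. By \eqref{eq:d} and \eqref{eq:near}, the left side of \eqref{eq:upper} is at least
\[
(|\mc A|+\eta)(1-d)-Cd+\eta\sum_{a,b}\nu'(cM-Cg).
\]
Thus $\sum\nu'M\le Cd/\eta+C\sum\nu g$. Finally, \eqref{eq:NM}, \eqref{eq:d}, \eqref{eq:first} and $N_0\le1$ give
\[
\mathsf N\le2\sum_{a,b}\nu'M+d\le\frac{C\,\mathsf N}{\eta\kappa^2K}.
\]
Since $\mathsf N>0$, this is false for large $K$. No condition on the parameters depends on $n$. This proves \eqref{eq:func} and Theorem~\ref{th:image}.

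\section{Proof of Corollary~\ref{cor:GP}}\label{app:GP}

Apply Lemma~\ref{lem:dual} with a constant source. Then $A=S$, $O=Y$, and $\Theta^\star$ is the capacity $C$ \cite{GP}. The variable $\Sigma_n=nC+\sum_i\log(r(S_i)/P(S_i))$ is a centred i.i.d. sum. By the central limit theorem, or trivially if it vanishes, $p=\inf_n\Pr(\Sigma_n\ge0)>0$.

Let $\epsilon$ be the conditional error probability given the message and $S^n$. Summing \eqref{eq:image} over the $M$ decoding sets gives
\[
Me^{-nC}\,\E\big[e^{\Sigma_n}(1-K\epsilon)_+\big]\le K .
\]
If $\varepsilon\le\varepsilon_0=p/(4K)$, then $\Pr(\epsilon>1/(2K))\le p/2$. The expectation is then at least $p/4$, so $\log M-nC\le\log(4K/p)$.

Apply this bound to $l=\lfloor\varepsilon_0/\varepsilon\rfloor\ge\varepsilon_0/(2\varepsilon)$ independent uses of the code, or let $l\to\infty$ if $\varepsilon=0$. Dividing by $l$ proves the corollary with $K'=2\log(4K/p)/\varepsilon_0$.

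\end{document}
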